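# SHARP DIMENSION BOUNDS AND THE HÖLDER EXPONENT 2/3 FOR STRONGLY MONOTONE VECTOR EQUILIBRIUM PROBLEMS ON A FIXED COMPACT CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak vector equilibrium problems with $m$ criteria on a fixed compact convex subset of $\mathbb R^n$. The bifunction is continuous, cone-convex in its second argument and strongly monotone. We assume neither a common solution of the components nor any Lipschitz or Hölder condition in the decision variables. We prove that the supremum of the Hausdorff dimension of the solution set, over all $n$ and all ordering cones, is $\max\{m-1,\,3(m-2)/2\}$. The expected bound $m-1$ holds for polyhedral cones and for mixed variational inequalities, but it fails for the Lorentz cone when $m\ge5$. If the bifunction is bounded and uniformly $C^{1,1}$ in a parameter ranging over an open set, the solution mapping is locally Hölder continuous with exponent $2/3$. This exponent is optimal even for quadratic dependence on the parameter.

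**Keywords:** *Error bound, Hausdorff dimension, Hölder continuity, strong monotonicity, vector equilibrium problem.*

## 1. Introduction and preliminaries

Fukushima (1992) recast variational inequalities as minimization problems by means of a regularized gap function. Mastroeni (2003) carried the construction over to an equilibrium bifunction $f$:
$$\Omega_\theta(x)=\max_{y\in A}\{-f(x,y)-\theta\|x-y\|^2\}.$$
Under strong monotonicity, a multiple of $\sqrt{\Omega_\theta(x)}$ bounds the distance from $x$ to the solution. Vector versions appear in Charitha and Dutta (2010), Khan and Chen (2015), Anh *et al.* (2018) and Tanabe *et al.* (2020).

Duy *et al.* (2022) obtained such a bound for mixed parametric vector quasi-equilibrium problems, with no Lipschitz condition on the data. They assume that the component problems have a common solution. For a fixed constraint set, this makes the solution set a single point. They also propose studying the Hölder continuity of the solution mapping. Here we drop the common solution and determine, for a fixed constraint set, how large the solution set can be and how fast it can move.

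Let $A\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Gamma\subset\mathbb R^d$ be open. An *ordering cone* is a closed, convex, pointed cone $C\subset\mathbb R^m$ with nonempty interior. Given $f:\Gamma\times A\times A\to\mathbb R^m$, the problem $(\mathrm{VEP})_\gamma$ asks for $x\in A$ with
$$f(\gamma,x,y)\notin-\operatorname{int}C\quad\text{for all }y\in A.\tag{1}$$
Its solution set is $S(\gamma)$. We omit $\gamma$ when it is fixed.

Choose $e\in\operatorname{int}C$, let $C^*$ be the dual cone, and put
$$\Lambda=\{\lambda\in C^*:\langle\lambda,e\rangle=1\},\qquad f_\lambda=\langle\lambda,f\rangle .$$
The set $\Lambda$ is compact, convex and of dimension $m-1$. We use the following assumptions, each for all $\lambda\in\Lambda$, $\gamma\in\Gamma$ and $x,y\in A$.

**(A1)** $f_\lambda(\gamma,\cdot,\cdot)$ is continuous, $f_\lambda(\gamma,x,\cdot)$ is convex, and $f_\lambda(\gamma,x,x)=0$.

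**(A2)** $f_\lambda(\gamma,x,y)+f_\lambda(\gamma,y,x)\le-\sigma\|x-y\|^2$, where $\sigma>0$.

**(A3)** $|f_\lambda|\le M$, and $f_\lambda(\cdot,x,y)$ has an $M$-Lipschitz gradient on $\Gamma$.

Two special cases motivate this setting.

(a) Take $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $f(\gamma,x,y)=H(x,y)+\langle T(\gamma,x),\kappa(y,x)\rangle$. Then (1) is the problem of Duy *et al.* (2022) with constraint map $K\equiv A$. Their hypotheses on $H,T,\kappa$ give (A1) and (A2).

(b) Take $f(x,y)=g(y)-g(x)+T(x)(y-x)$, where $g:A\to\mathbb R^m$ and $T:A\to\mathbb R^{m\times n}$ are continuous. Then (1) is a *mixed vector variational inequality*. This case includes continuous, strongly convex vector optimization.

A problem with $m$ criteria is expected to have a solution set of dimension at most $m-1$. This follows from Lee *et al.* (1998) for strongly monotone Lipschitz vector variational inequalities, and from Hamada *et al.* (2020) for smooth strongly convex optimization.

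For equilibrium problems, the stability estimates closest to ours are those of Bianchi and Pini (2003), Ait Mansour and Riahi (2005) and Anh and Khanh (2006). Under (A2), arguments of this type turn a perturbation of size $\|\gamma-\gamma'\|\,\|x-y\|^\beta$ into the Hölder exponent $1/(2-\beta)$. With no regularity in $(x,y)$, they give the exponent $1/2$. Applied to the weights $\lambda$, they give the dimension bound $2(m-1)$.

We show that the sharp exponent under (A1)–(A3) is $2/3$, and that the sharp dimension bound under (A1)–(A2) is $\max\{m-1,3(m-2)/2\}$. Below, $\dim$ denotes Hausdorff dimension. We need one definition and two known results.

**Definition 1.** For $p\in\Lambda$ and $v\perp e$, put
$$\|v\|_p=\inf\{t>0:p\pm v/t\in\Lambda\},\qquad B_p(t)=\{p+v:\|v\|_p\le t\}.$$

If $\|v\|_p<\infty$, every affine function $\phi$ that is nonnegative on $\Lambda$ satisfies
$$|\phi(p+v)-\phi(p)|\le\|v\|_p\,\phi(p).\tag{2}$$
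For $p$ in the relative interior $\operatorname{ri}\Lambda$, the number $\|v\|_p$ is the least constant with this property. Consequently,
$$\tfrac23\|\cdot\|_p\le\|\cdot\|_q\le2\|\cdot\|_p\qquad(p\in\operatorname{ri}\Lambda,\ q\in B_p(1/2)).\tag{3}$$
Fix $\lambda_0\in\operatorname{ri}\Lambda$. Write $\lambda^\varepsilon=(1-\varepsilon)\lambda+\varepsilon\lambda_0$ and $\Lambda^\varepsilon=\{\lambda^\varepsilon:\lambda\in\Lambda\}$.

**Lemma 1.** (See Tholozan (2017)) *Let $m\ge3$, and let $\nu$ be the measure on $\operatorname{ri}\Lambda$ with density $1/\operatorname{vol}B_p(1)$. Then $\nu(\Lambda^\varepsilon)\le\varepsilon^{-(m-2)/2-o(1)}$ as $\varepsilon\to0$.*

Tholozan's theorem states that, in the Hilbert metric of a convex body of dimension $k$, the ball of radius $t$ about a fixed point has volume at most $\exp((k-1+o(1))t)$. Lemma 1 follows because the Hilbert norm at $p$ lies between $\frac12\|\cdot\|_p$ and $\|\cdot\|_p$, and $\Lambda^\varepsilon$ lies within Hilbert distance $\frac12\log(1/\varepsilon)+O(1)$ of $\lambda_0$.

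**Lemma 2.** (See Debrunner and Flor (1964)) *A monotone map from a subset of $\mathbb R^k$ into a compact convex subset of $\mathbb R^k$ extends to a monotone map from all of $\mathbb R^k$ into the same compact convex set.*

## 2. Error bounds, Hölder continuity and dimension for $(\mathrm{VEP})_\gamma$

We start with the regularized gap function
$$\Omega_\theta(x)=\max_{y\in A}\Big\{\min_{\lambda\in\Lambda}\big(-f_\lambda(x,y)\big)-\theta\|x-y\|^2\Big\},\qquad\theta>0.$$
In special case (a), it is the function of Duy *et al.* (2022). The first theorem is preparatory. It combines standard scalarization (see Gong (2001)) with a minimax step also used by Tanabe *et al.* (2020).

**Theorem 1.** *Assume* (A1) *and* (A2). *For each $\lambda\in\Lambda$ there is exactly one $x(\lambda)\in A$ with $f_\lambda(x(\lambda),\cdot)\ge0$ on $A$, and $S=x(\Lambda)$. The function $\Omega_\theta$ vanishes on $S$. With $t=\min\{1,\sigma/(2\theta)\}$,*
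$$\operatorname{dist}(x,S)\le\sqrt{\frac{\Omega_\theta(x)}{t\sigma-t^2\theta}}\qquad(x\in A).$$

**Proof.** The inequality of Fan (1972) gives the existence of $x(\lambda)$, and (A2) gives uniqueness. A point $x$ belongs to $S$ exactly when the convex set $f(x,A)+C$ misses $-\operatorname{int}C$. By separation, this means that $x=x(\lambda)$ for some $\lambda$. In that case $\Omega_\theta(x)=0$.

Let $x\in A$. By the minimax theorem, some $\lambda\in\Lambda$ satisfies
$$\Omega_\theta(x)=\max_{y\in A}\{-f_\lambda(x,y)-\theta\|x-y\|^2\}.$$
By (A2), $f_\lambda(x,x(\lambda))\le-\sigma\|x-x(\lambda)\|^2$. Taking $y=x+t(x(\lambda)-x)$ and using convexity, we get $\Omega_\theta(x)\ge(t\sigma-t^2\theta)\|x-x(\lambda)\|^2$. □

The next lemma takes the place of a Lipschitz condition. It writes the effect of a perturbation in terms of nonnegative functions that are small near the given parameter. Fix $\rho>0$ such that $A$ contains a closed ball of radius $\rho$ in its affine hull.

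**Lemma 3.** *Let $(f_q)_{q\in\mathcal P}$ be real bifunctions on $A\times A$ satisfying the conditions in* (A1) *and* (A2), *with $|f_q|\le M$. Let $x,x'$ be the solutions for $p,p'\in\mathcal P$. Put $r=\|x-x'\|$ and $M_1=2M/\rho$. Then there is $z\in A$ such that*
$$\phi(q)=M_1r-f_q(x,z),\qquad\psi(q)=\phi(q)+f_q(x,x')$$
*are nonnegative for all $q\in\mathcal P$. Moreover, $\phi(p)\le M_1r$, $\psi(p')\le\phi(p')$ and*
$$\sigma r^2\le f_p(x,x')-f_{p'}(x,x')=[\phi(p')-\phi(p)]+[\psi(p)-\psi(p')].\tag{4}$$

**Proof.** If $r=0$, take $z=x$. Otherwise let $o$ be the center of the ball, and put $t=r/(r+\rho)$ and $o'=o+\rho(x-x')/r\in A$. Define
$$z=(1-t)x+to=(1-t)x'+to'.$$
Convexity gives $f_q(x,z)\le tM$ and $f_q(x,z)\le f_q(x,x')+2tM$. Hence $\phi,\psi\ge0$.

Since $x$ is the solution for $p$, we have $f_p(x,z)\ge0$ and $f_p(x,x')\ge0$. Since $f_{p'}(x',x)\ge0$, strong monotonicity gives $f_{p'}(x,x')\le-\sigma r^2$. The remaining assertions follow. □

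**Theorem 2.** *Assume* (A1)–(A3). *Let $0<h=\|\gamma-\gamma'\|\le1$, and suppose that $\Gamma$ contains the closed balls of radius $h^{1/3}$ about $\gamma$ and $\gamma'$. Then, for every $\lambda\in\Lambda$,*
$$\|x(\gamma,\lambda)-x(\gamma',\lambda)\|\le\Big(\frac{6M}{\rho\sigma}+\sqrt{\frac{6M}{\sigma}}\Big)h^{2/3}.$$
*The same bound holds for the Hausdorff distance between $S(\gamma)$ and $S(\gamma')$.*

**Proof.** Fix $\lambda$ and apply Lemma 3 with $\mathcal P=\Gamma$. The functions $\phi,\psi$ are nonnegative and have $2M$-Lipschitz gradients.

We argue as in Glaeser (1963). A step of length $s=h^{1/3}$ against the gradient gives
$$0\le\phi(\gamma)-s\|\nabla\phi(\gamma)\|+Ms^2.$$
Therefore
$$\phi(\gamma')-\phi(\gamma)\le h\|\nabla\phi(\gamma)\|+Mh^2\le h^{2/3}\phi(\gamma)+2Mh^{4/3}.$$
In particular, $\psi(\gamma')\le\phi(\gamma')\le2M_1r+2Mh^{4/3}$. The same argument at $\gamma'$ gives
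$$\psi(\gamma)-\psi(\gamma')\le h^{2/3}\psi(\gamma')+2Mh^{4/3}.$$
By (4), $\sigma r^2\le3M_1rh^{2/3}+6Mh^{4/3}$, which implies the stated estimate. The last assertion follows from $S(\gamma)=x(\gamma,\Lambda)$. □

**Example 1.** Let $m=n=d=1$, $A=[0,1]$ and $\Gamma=(-1,1)$. Define $\chi=2^k/k^2$ on $(2^{-k-1},2^{-k}]$ for $k\ge3$, and $\chi=0$ on $(1/8,1]$. This function is nonincreasing and integrable, so $g(y)=\int_y^1\chi$ is convex and continuous. The bifunction
$$f(\gamma,x,y)=\gamma^2\big(g(y)-g(x)\big)+(1+x)(y-x)$$
satisfies (A1)–(A3). For large $k$, a point $x\in(2^{-k-1},2^{-k})$ is the solution for $\gamma=k2^{-k/2}\sqrt{1+x}$. Thus $x$ crosses an interval of length $2^{-k-1}$ while $\gamma$ changes by less than $k2^{-3k/2}$. No Hölder exponent above $2/3$ holds near $\gamma=0$.

We turn to the size of the solution set.

**Theorem 3.** *Assume* (A1) *and* (A2).

(i) *For every ordering cone, $\dim S(\gamma)\le\max\{m-1,\,3(m-2)/2\}$.*

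(ii) *If $C$ is polyhedral, then $\dim S(\gamma)\le m-1$. If* (A3) *also holds, then*
$$\dim\bigcup_{\gamma\in\Gamma}S(\gamma)\le m-1+\frac{3d}2 .$$

(iii) *For a mixed vector variational inequality and any ordering cone, $S$ has finite $(m-1)$-dimensional Hausdorff measure.*

**Proof.** Fix $\gamma$, let $M$ bound all $|f_\lambda|$, and apply Lemma 3 with $\mathcal P=\Lambda$, $p=\lambda$ and $p'=\lambda'$. Now $\phi,\psi$ are affine, with values in $[0,M_2]$ on $\Lambda$, where $M_2=2M+M_1\operatorname{diam}A$.

Let $0\le\varepsilon\le1/2$. Suppose that $\lambda^\varepsilon-\lambda'^\varepsilon$ has norm at most $\delta\le1$ in both $\|\cdot\|_{\lambda^\varepsilon}$ and $\|\cdot\|_{\lambda'^\varepsilon}$. Put $b=M_1r+\varepsilon M_2$. Then $\phi(\lambda^\varepsilon)\le b$, so (2) gives $|\phi(\lambda')-\phi(\lambda)|\le2\delta b$. Hence
$$\psi(\lambda'^\varepsilon)\le\phi(\lambda')+\varepsilon M_2\le3b,$$
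and (2) gives $|\psi(\lambda)-\psi(\lambda')|\le6\delta b$. By (4),
$$\sigma r^2\le8\delta(M_1r+\varepsilon M_2).\tag{5}$$
With $\varepsilon=0$, this shows that $x(\cdot)$ is locally Lipschitz on the relative interior of every face of $\Lambda$.

(ii) A polytope has finitely many faces, so $\dim S\le m-1$. Now assume (A3). Let $\Gamma'\subset\Gamma$ be compact, and let $\Lambda'$ be a compact subset of the relative interior of a face. By (5) and Theorem 2, the set $x(\Gamma'\times\Lambda')$ is covered by $O(\varepsilon^{-3d/2-(m-1)})$ sets of diameter $\varepsilon$. Countably many such products cover $\Gamma\times\Lambda$.

(i) For $m\le2$ the cone is polyhedral, so let $m\ge3$. We already know that $\dim x(\operatorname{ri}\Lambda)\le m-1$. It remains to treat the relative boundary $\partial\Lambda$.

Choose a maximal family of points $p_k\in\partial\Lambda^\varepsilon$ whose balls $B_{p_k}(1/10)$ are disjoint. These balls lie in $\Lambda^{\varepsilon/2}$. By (3), their $\nu$-measures are bounded below by a positive constant depending only on $m$. By Lemma 1, there are at most $\varepsilon^{-(m-2)/2-o(1)}$ of them.

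For any $p\in\partial\Lambda^\varepsilon$, the ball $B_p(1/10)$ meets some $B_{p_k}(1/10)$. Applying (3) at a common point gives $\|p-p_k\|_{p_k}\le4/10$. Thus the balls $B_{p_k}(1/2)$ cover $\partial\Lambda^\varepsilon$.

In the norm $\|\cdot\|_{p_k}$, the set $\partial\Lambda^\varepsilon\cap B_{p_k}(1/2)$ lies on the boundary of a convex body of diameter at most one. By John's theorem, this norm is Euclidean up to a factor depending only on $m$. The set therefore splits into $O(\varepsilon^{-(m-2)})$ parts of diameter at most $\varepsilon/2$.

If $\lambda^\varepsilon$ and $\lambda'^\varepsilon$ lie in one part, (3) allows $\delta=\varepsilon$ in (5), and so $r=O(\varepsilon)$. Hence $x(\partial\Lambda)$ is covered by $\varepsilon^{-3(m-2)/2-o(1)}$ sets of diameter $O(\varepsilon)$. This proves (i).

(iii) By (4),
$$\sigma r^2\le\langle\lambda-\lambda',g(x')-g(x)\rangle+r\|\lambda-\lambda'\|\max_A\|T\|.$$
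Let $\bar g$ be the orthogonal projection of $g$ onto $e^\perp$, and put $\zeta(\lambda)=c\lambda-\bar g(x(\lambda))$. For a sufficiently large constant $c$,
$$\tfrac\sigma2r^2\le\langle\lambda-\lambda',\zeta(\lambda)-\zeta(\lambda')\rangle\le\tfrac14\big\|\lambda+\zeta(\lambda)-\lambda'-\zeta(\lambda')\big\|^2 .$$
So $x(\lambda)$ is a Lipschitz function of $\lambda+\zeta(\lambda)$, which ranges over a bounded subset of a hyperplane in $\mathbb R^m$. □

**Example 2.** Let $C=\mathbb R^m_+$, let $A$ be the standard simplex with vertices $e_1,\dots,e_m$, and let $f_i(x,y)=\langle x-e_i,y-x\rangle$. Then $S=A$, so the value $m-1$ is attained.

Our main result shows that the terms containing $3/2$ are also sharp.

**Theorem 4.** *Let $d\ge1$ and $\delta>0$. Each of the following exists on a compact convex subset of some $\mathbb R^n$, where $n$ may depend on $\delta$.*

(i) *A problem satisfying* (A1) *and* (A2) *for the Lorentz cone $C=\{(t,v)\in\mathbb R\times\mathbb R^{d+1}:t\ge\|v\|\}$, with $\dim S\ge3d/2-\delta$.*

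(ii) *For each $m\ge1$, a problem satisfying* (A1)–(A3) *with $C=\mathbb R^m_+$ and $\Gamma$ a ball in $\mathbb R^d$, such that $f$ is a polynomial of degree at most two in $\gamma$ and*
$$\dim\bigcup_{\gamma\in\Gamma}S(\gamma)\ge m-1+\frac{3d}2-\delta.$$

*Consequently, the supremum of $\dim S$ over all problems with $m$ criteria satisfying* (A1) *and* (A2) *is $\max\{m-1,3(m-2)/2\}$.*

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d+1}$ and $\mathbb S$ its boundary. For the Lorentz cone and $e=(1,0)$, we have $\Lambda=\{1\}\times\mathbb B$. A vector bifunction is then a family of real bifunctions $f_\xi$ depending affinely on $\xi\in\mathbb B$.

We shall perturb such a family repeatedly, so that a change of about $L^3$ in $\xi$ moves the solution by about $L^2$. Fix $0<\alpha<1/10$.

The first ingredient is a discrete analogue of a vertical curve of large dimension in a Heisenberg group; compare Antonelli and Young (2024). The function $z$ in its proof plays the role of the area coordinate.

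**Lemma 4.** *There are $N\ge1$, $c>0$ and maps $Y,G_1,\dots,G_d:[-1,1]^d\to\mathbb R^N$ with the following properties. These maps and $W(\tau)=\sum_i\tau_iG_i(\tau)$ have norm at most $1/2$, and*
$$\langle G_i(\tau)-G_i(\tau'),Y(\tau)-Y(\tau')\rangle=0,\tag{6}$$
$$\langle W(\tau)-W(\tau'),Y(\tau)-Y(\tau')\rangle\ge c\|\tau-\tau'\|^{1+\alpha},\tag{7}$$
$$\|Y(\tau)-Y(\tau')\|\ge c\|\tau-\tau'\|^\alpha.\tag{8}$$

**Proof.** Choose an integer $b$ with $b^\alpha\ge100$. Let $\omega$ be the skew bilinear form on $\mathbb R^b$ with $\omega(e_i,e_j)=\operatorname{sign}(j-i)$ for $0\le i,j<b$. For $t\in[-1,1]$, let $t_1,t_2,\dots$ be the standard base-$b$ digits of $(t+1)/3$. Put
$$X(t)=\sum_l10^{-l}e_{t_l},\qquad z(t)=\sum_{l<j}10^{-l-j}\omega(e_{t_l},e_{t_j}),$$
$$a(t,s)=\omega(X(t),X(s))-z(s)+z(t).$$
Clearly $a(t,s)=-a(s,t)$.

Let $t<s$, and let $k$ be the first position where their digits differ. In the expansion of $a(t,s)$, the terms with an index below $k$ cancel. The term with indices $(k,k)$ is $100^{-k}$. The other terms have total absolute value at most
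$$2\big((10/9)^2-1\big)100^{-k}<\tfrac12\,100^{-k}.$$
Since $s-t\le3b^{1-k}$, we obtain $a(t,s)\ge c(s-t)^\alpha$.

Set $Y^0=(X,z)$ and $G^0(t)=(\omega(X(t),\cdot),-1)$. These maps are bounded, and $\langle G^0(t),Y^0(s)-Y^0(t)\rangle=a(t,s)$. For $d=1$, this identity gives (8), and the left sides of (6) and (7) equal $0$ and $(s-t)a(t,s)$.

For general $d$, let $Y(\tau)=(Y^0(\tau_1),\dots,Y^0(\tau_d))$. Let $G_i(\tau)$ have $G^0(\tau_i)$ in its $i$th block and zero elsewhere. Finally, multiply all these maps by a small constant. □

The second ingredient localizes a monotone map near the top of the truncated cone
$$D=\{(X,Z)\in\mathbb R^N\times\mathbb R:Z\ge0,\ Z\ge\|X\|-1\}.$$

**Lemma 5.** *Let $B(X_k,2r)$ be finitely many disjoint open balls in the unit ball of $\mathbb R^N$. Let $V$ be monotone on their union and affine on each ball, with $\|V\|\le2$. Then there is a continuous monotone bifunction $g$ on $D\times D$, convex in its second argument and zero on the diagonal, with $|g|\le160$. For $p=(X,Z)$ and $p'=(X',Z')$ in $D$, it satisfies $g(p,p')=0$ if $Z\ge1$, and*
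$$g(p,p')\ge\langle V(X),X'-X\rangle-30(Z'-Z)\quad\text{if }X\in\textstyle\bigcup_kB(X_k,r),\ Z<\tfrac18.\tag{9}$$

**Proof.** Put $T(X,Z)=(V(X),-30)$ when $X$ lies in one of the given balls and $|Z|<1/4$. Put $T=0$ on $\{Z>1/2,\ \|X\|<Z+2\}$. This map is monotone, because for $p$ in the first region and $p'$ in the second,
$$\langle T(p),p-p'\rangle\ge-2(Z'+3)+30(Z'-\tfrac14)>0.$$

By Lemma 2, extend $T$ to a monotone map on $\mathbb R^{N+1}$ with $\|T\|\le32$. Such a map is continuous almost everywhere. Convolve it with a smooth, even probability kernel supported in a ball of radius less than $\min\{r,1/8\}$. The result, again called $T$, is continuous and monotone. It vanishes on $D\cap\{Z\ge1\}$ and is unchanged at the points specified in (9).

For $p,p'\in D$, we have $\langle T(p),p'-p\rangle\le160$. Indeed, this expression is zero if $Z\ge1$, and it is nonpositive by monotonicity if $Z'\ge1$. Otherwise $\|p-p'\|<5$. It follows that
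$$g(p,p')=\max\{\langle T(p),p'-p\rangle,\,-160\}$$
satisfies $g(p,p')+g(p',p)\le0$. The other properties are immediate. □

We now describe the objects on which the induction runs. Fix a nonempty compact set $E\subset\mathbb S$, and put $A_0=[-2,2]^{d+1+N}\times[0,1]$.

**Definition 2.** The set $E$ is *clustered at scale $L$* if it is a finite union of nonempty compact sets, called clusters, that have diameter at most $L^{1+\alpha}$ and mutual distances at least $L^{1-\alpha}$.

**Definition 3.** A *stage of size $R\ge2$* consists of a compact convex set $A\subset A_0$, an affine family $(f_\xi)_{\xi\in\mathbb B}$ satisfying (A1) and (A2) on $A$ with $\sigma=1$, and a partition of $E$ into at most $R$ compact *pieces* at mutual distances at least $1/R$. Each piece $I$ carries

- an inner product $\langle\cdot,\cdot\rangle_I$ whose norm lies between $\|\cdot\|/R$ and $R\|\cdot\|$;
- a closed half-space $P_I\supset A$;
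- an affine map $w_I:\mathbb R^{d+1}\to\mathbb R^{d+N+2}$ with $\|w_I\|\le R$ on $\mathbb B$.

For $\xi\in I$, let $x(\xi)$ be the $\langle\cdot,\cdot\rangle_I$-orthogonal projection of $w_I(\xi)$ onto $\partial P_I$. Let $U_I$ be the open $1/R$-neighborhood of $x(I)$. For all $\xi,\xi'\in I$, we require:

(S1) $A\cap U_I=P_I\cap U_I$ and $\operatorname{dist}(w_I(\xi),P_I)\ge1/R$;

(S2) $f_\xi(x,y)\ge\langle x-w_I(\xi),y-x\rangle_I$ for $x\in A\cap U_I$ and $y\in A$;

(S3) $\|x(\xi)-x(\xi')\|\ge\|\xi-\xi'\|/R$;

(S4) every point of $x(E\setminus I)$ is at distance at least $1/R$ from $\partial P_I$.

By (S1) and (S2), the point $x(\xi)$ is the solution for $f_\xi$ on $A$.

**Lemma 6.** *There is $K=K(d,\alpha)$ with the following property. Given a stage of size $R$, let $L\le R^{-K}$ be such that $E$ is clustered at scales $L$ and $L^3$. Then there is a stage $(A',f')$ of size $L^{-12d}$, with solution map $x'$, such that $A'\subset A$,*
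$$|f'-f|\le L^{\alpha/5}\ \text{ on }\mathbb B\times A'\times A',\qquad\|x'-x\|\le L^{\alpha/5}\ \text{ on }E,$$
*and*
$$\|x'(\xi)-x'(\xi')\|\ge L^{2+2\alpha}\quad\text{for }\xi,\xi'\in E\text{ with }\|\xi-\xi'\|\ge L^3.\tag{10}$$

**Proof.** In this proof, $c$ and the constants implied by $O(\cdot)$ lie between $R^{-k}$ and $R^k$, where $k$ depends only on $d$ and $\alpha$. Every smallness requirement has a positive power of $L$ to spare. All of them therefore hold when $K$ is large.

Put $\varepsilon=L^{\alpha/4}$ and $\eta=\varepsilon^2$. Denote the clusters at scale $L$ by $Q$ and those at scale $L^3$ by $J$. Each $J$ lies in one $Q$, and each $Q$ lies in one piece $I$. The sets $J$ will be the new pieces.

*Step 1: cutting the feasible set.* For each piece $I$, choose $\langle\cdot,\cdot\rangle_I$-orthonormal coordinates $(u,v,s)\in\mathbb R^{d+1}\times\mathbb R^N\times\mathbb R$, with origin in $x(I)$, such that
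$$P_I=\{s\ge0\},\qquad w_I(\xi)=(b(\xi),0,-\pi(\xi)).$$
On $I$, we have $\pi\ge c$ and $\|b(\xi)-b(\xi')\|\ge c\|\xi-\xi'\|$.

For $\xi\in I$, let $u(\xi)$ be the $u$-component of the projection of $w_I(\xi)$ onto $\{s\ge\varepsilon(1+\|u\|^2)\}$. It satisfies
$$b(\xi)=\Big(1+2\varepsilon\pi(\xi)+2\varepsilon^2\big(1+\|u(\xi)\|^2\big)\Big)u(\xi).$$
Hence $u(\xi)=b(\xi)+O(\varepsilon)$. Subtracting two such equations gives $\|u(\xi)-u(\xi')\|\ge c\|\xi-\xi'\|$.

For each $Q\subset I$, choose $\xi_Q\in Q$ and put $u_Q=u(\xi_Q)$. These points are at least $cL^{1-\alpha}\ge4L$ apart. Define the affine maps
$$h_Q(x)=s-\varepsilon(1+\|u\|^2)+\varepsilon\|u-u_Q\|^2,\qquad p_Q(x)=\Big(\frac v{L^2},\frac{h_Q(x)}{\varepsilon L^2}\Big).$$
The hyperplane $h_Q=0$ is tangent to the paraboloid at the projection of $w_I(\xi_Q)$.

Let $\hat A$ consist of the points of $A$ that satisfy, in the coordinates of every piece $I$,
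$$s\ge\varepsilon(1+\|u\|^2-L^2),\qquad p_Q(x)\in D\quad(Q\subset I).\tag{11}$$
This set is compact and convex. On it, $h_Q\ge\varepsilon(\|u-u_Q\|^2-L^2)$. Thus the caps $\hat A\cap\{h_Q<\varepsilon L^2\}$ belonging to one piece are disjoint.

Put
$$O_Q=\{\|u-u_Q\|<L,\ \|v\|<L^2,\ |h_Q|<\varepsilon L^2/8\}.$$
This set lies within $O(\varepsilon)$ of $x(\xi_Q)$, so $O_Q\subset U_I$. We claim that
$$\hat A\cap O_Q=\{h_Q\ge0\}\cap O_Q,\qquad h_{Q'}>\varepsilon L^2\ \text{ on }O_Q\quad(Q'\ne Q).\tag{12}$$

If $Q'$ lies in the same piece, the second assertion follows from $\|u-u_{Q'}\|\ge3L$. Since $\|v\|<L^2$, it also gives $p_{Q'}(O_Q)\subset D$. In the coordinates of any other piece, (S4) gives $s\ge c$ on $O_Q$. This proves the second assertion for that piece. It also proves that piece's constraints (11), which ask only that $s$ exceed quantities of size $O(\varepsilon)$.

Finally, a point of $O_Q$ with $h_Q\ge0$ satisfies $p_Q(x)\in D$ and the first inequality in (11). In particular $s>0$, so the point lies in $A$ by (S1). This proves (12).

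*Step 2: perturbing the bifunction.* Fix $Q$ and an orthonormal basis $e_1,\dots,e_d$ of $\xi_Q^\perp$. Define affine functions of $\xi$ by
$$t_0=\frac{2(1-\langle\xi,\xi_Q\rangle)}{L^2},\qquad t_i=\frac{\langle\xi,e_i\rangle}L,\qquad c_i^\pm=1+t_0\pm2t_i,\qquad a=1+2d(1+t_0).$$
On $\mathbb B$, we have $t_0\ge\|\xi-\xi_Q\|^2/L^2\ge t_i^2$. Hence $c_i^\pm\ge0$ there. Also $1+\sum_{i,\pm}c_i^\pm=a=O(L^{-2})$.

Put $\tau=4(t_1,\dots,t_d)/a$. On $Q$, we have $|t_i|\le L^\alpha$ and $t_0=\|\xi-\xi_Q\|^2/L^2\le L^{2\alpha}$. The function $t_0$ is $2L^{\alpha-1}$-Lipschitz on $Q$. The orthogonal projection of $Q$ onto $\xi_Q^\perp$ changes distances by a factor of at most two. It follows that $\tau(Q)\subset[-1,1]^d$ and
$$c\|\xi-\xi'\|\le L\|\tau(\xi)-\tau(\xi')\|\le O(\|\xi-\xi'\|)\qquad(\xi,\xi'\in Q).\tag{13}$$

For each $J\subset Q$, choose $\tau_J\in\tau(J)$. Let $Y_J,G_{i,J},W_J$ be the values at $\tau_J$ of the maps in Lemma 4. For distinct $J,J'\subset Q$, (13) and (8) give
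$$\|\tau_J-\tau_{J'}\|\ge cL^{2-3\alpha},\qquad\|Y_J-Y_{J'}\|\ge cL^{2\alpha-3\alpha^2}.\tag{14}$$
On the disjoint balls $B(Y_J,2L^2)$, define
$$V_i^\pm(X)=W_J\mp G_{i,J},\qquad V^0(X)=W_J+X-Y_J-\frac{L^2}\eta X.$$
Each of these maps has norm at most two and is monotone on each ball. For $X,X'$ in different balls, (6), (7) and (14) show that each of them satisfies
$$\langle V(X)-V(X'),X-X'\rangle\ge cL^{(2-3\alpha)(1+\alpha)}-O(L^{2-\alpha/2})>0.$$
Lemma 5, with $r=L^2$, provides the corresponding bifunctions $g_i^\pm$ and $g^0$. Carry this out for every $Q$, and define on $\hat A\times\hat A$
$$f'_\xi(x,y)=f_\xi(x,y)+\eta L^2\sum_Q\Big(g_Q^0+\sum_{i,\pm}c_{Q,i}^\pm(\xi)\,g_{Q,i}^\pm\Big)\big(p_Q(x),p_Q(y)\big).$$

This family is affine in $\xi$. The coefficients are nonnegative on $\mathbb B$, so (A1) and (A2) still hold with $\sigma=1$. For a given $x$, at most one $Q$ from each piece contributes. Hence $|f'-f|=O(\eta)\le L^{\alpha/5}$.

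*Step 3: locating the new solutions.* Let $J\subset Q\subset I$, and put
$$O_J=O_Q\cap\{\|v/L^2-Y_J\|<L^2\}.$$
Define $\langle\cdot,\cdot\rangle_J$ by multiplying the $v$-part of $\langle\cdot,\cdot\rangle_I$ by $\eta/L^2$. Define the affine maps
$$v_J(\xi)=L^2\Big(Y_J+\sum_i\big(4t_i(\xi)-a(\xi)\tau_{J,i}\big)G_{i,J}\Big),$$
$$w_J(\xi)=w_I(\xi)+(0,v_J(\xi),0)+30\varepsilon a(\xi)\nabla h_Q.$$
On $O_J$, direct substitution gives
$$v+\eta\Big(V^0+\sum_{i,\pm}c_i^\pm(\xi)V_i^\pm\Big)(v/L^2)=\frac\eta{L^2}\big(v-v_J(\xi)\big).$$
By (12), only $Q$ contributes to $f'-f$ when $x\in\hat A\cap O_J$. Thus (S2) and (9) yield
$$f'_\xi(x,y)\ge\langle x-w_J(\xi),y-x\rangle_J\qquad(\xi\in J,\ x\in\hat A\cap O_J,\ y\in\hat A).\tag{15}$$

Let $\hat x(\xi)$ be the $\langle\cdot,\cdot\rangle_J$-projection of $w_J(\xi)$ onto $\{h_Q=0\}$. Since $h_Q$ does not involve $v$, the $v$-component of $\hat x(\xi)$ is $v_J(\xi)$. Its other components are those of the projection of $w_I(\xi)$. For $\xi\in J$, we obtain three facts.

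- The $u$-component of $\hat x(\xi)$ is $u_Q+O(L^{1+\alpha})$. Its linear part differs from that of $b$ by $O(\varepsilon)$.
- By (13), $v_J(\xi)/L^2-Y_J=O(\|\tau(\xi)-\tau_J\|)=O(L^{2+3\alpha})$.
- We have $h_Q(w_J(\xi))=-\pi(\xi)+O(\varepsilon)\le-c$.

In particular, $\hat x(J)$ lies at distance at least $cL^4$ from the complement of $O_J$. Moreover, $\|\hat x(\xi)-\hat x(\xi')\|\ge c\|\xi-\xi'\|$ on $J$.

*Step 4: separating the new pieces.* The pieces $J\subset Q$ still share one hyperplane, so we tilt it slightly for each of them. Put
$$\ell_J=2+2\langle Y_J,v/L^2\rangle-\|Y_J\|^2,\qquad P_J=\{h_Q\ge L^{10}\ell_J\},\qquad A'=\hat A\cap\bigcap_JP_J.$$
On $O_J$, we have $\ell_J>0$. For any other $J'\subset Q$, (14) gives
$$\ell_J-\ell_{J'}=\|v/L^2-Y_{J'}\|^2-\|v/L^2-Y_J\|^2\ge cL^{4\alpha}.$$
For $J'\subset Q'\ne Q$, (12) gives $h_{Q'}-L^{10}\ell_{J'}\ge\varepsilon L^2-O(L^8)$ on $O_J$. Therefore $A'\cap O_J=P_J\cap O_J$, and this set lies at distance at least $L^{12}$ from every $\partial P_{J'}$ with $J'\ne J$.

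Let $x'(\xi)$ be the $\langle\cdot,\cdot\rangle_J$-projection of $w_J(\xi)$ onto $\partial P_J$. The tilt changes the coefficients of $h_Q$ by $O(L^8)$. Also $\|w_J\|=O(L^{-2})$ on $\mathbb B$, and the inverse of the matrix of $\langle\cdot,\cdot\rangle_J$ has norm at most one in our coordinates. The formula for projection onto a hyperplane gives $x'-\hat x=O(L^6)$ on $\mathbb B$. The same bound follows for the linear part of this affine map.

Thus $O_J$ contains the $L^5$-neighborhood of $x'(J)$, and the lower bounds from Step 3 persist. Together with (15), this proves (S1)–(S4) for the size $L^{-12d}$. The other bounds in Definition 3 hold as well: there are $O(L^{-3d})$ pieces, their distances are at least $L^3$, and $\|\cdot\|_I\le\|\cdot\|_J\le\|\cdot\|_I/L$.

Finally, $\|x'-x\|=O(\varepsilon)\le L^{\alpha/5}$ on $E$. Distinct sets $O_J$ are at least $L^{2+2\alpha}$ apart. This follows from (14) within one $Q$, from the spacing of the $u_Q$ within one $I$, and from (S4) otherwise. Points of $E$ at distance at least $L^3$ lie in distinct clusters $J$, so (10) holds. □

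**Proof of Theorem 4.** Choose $q=3^{1/j_0}$ with $j_0$ a large integer, and then choose $\alpha$ small. Put $s_k=2^{-q^k}$.

*The set of weights.* Let $E_0$ consist of the sums $\sum_{j\ge1}\beta_j2^{-j}$ with $\beta_j\in\{0,1\}$, where $\beta_j=0$ whenever
$$(1-2\alpha)q^k\le j\le(1+2\alpha)q^k\quad\text{for some }k\ge0.$$
Let $E$ be the image of $E_0^d$ under the map
$$\xi(\gamma)=\frac{(2\gamma,\,1-\|\gamma\|^2)}{1+\|\gamma\|^2},$$
which is bi-Lipschitz on $[0,1]^d$.

Group the points of $E_0$ by their digits in positions below $(1-2\alpha)q^k$. For large $k$, the groups have diameter at most $2s_k^{1+2\alpha}$ and mutual distances at least $\frac12s_k^{1-2\alpha}$. Hence $E$ is clustered at scale $s_k$ for all large $k$.

Among the first $j$ positions, at most $8\alpha qj/(q-1)+O(\log j)$ digits are prescribed. Choosing the other digits independently and uniformly, we obtain from the mass distribution principle (see Falconer (2014)) that
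$$\dim E\ge d\Big(1-\frac{8\alpha q}{q-1}\Big).\tag{16}$$

*Iteration.* Start with $A_0$ and
$$f^0_\xi(x,y)=\langle x-(\xi,0,-1),\,y-x\rangle.$$
This is a stage of size two with the single piece $E$. Let $P$ be a power of three with $P\ge\max\{12dK,15/\alpha\}$, and write $P=q^{k_1}$. Take $k_0$ large, fix $k\ge k_0$, and put $L_j=s_k^{P^j}$ for $j\ge0$.

Both $L_j$ and $L_j^3$ belong to the sequence $(s_i)$, and $L_{j+1}\le(L_j^{12d})^K$. We can therefore apply Lemma 6 successively with $L_0,L_1,\dots$. This gives stages $(A_j,f^j)$ with solution maps $x^j$.

On $A=\bigcap_jA_j$, the families $f^j$ converge uniformly to an affine family $f$ satisfying (A1) and (A2) with $\sigma=1$. The maps $x^j$ converge to a map $x:E\to A$.

Let $y\in A$ and $i>j$. Since $f^i_\xi(x^i(\xi),y)\ge0$, we have
$$f^j_\xi(x^i(\xi),y)\ge-\sum_{l\ge j}L_l^{\alpha/5}.$$
Letting first $i$ and then $j$ tend to infinity shows that $x(\xi)$ is the solution for $f_\xi$. Since $\sum_{l>j}L_l^{\alpha/5}\le2L_j^3$, (10) gives
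$$\|\xi-\xi'\|\ge L_j^3\ \Longrightarrow\ \|x(\xi)-x(\xi')\|\ge\tfrac12L_j^{2+2\alpha}\qquad(\xi,\xi'\in E).\tag{17}$$

*Passing to all scales.* Perform this construction for $k=k_0,\dots,k_0+k_1-1$. Take the product of the resulting sets, and add the bifunctions, each acting on its own factor. Assumptions (A1) and (A2) are preserved. The solution map of the product satisfies (17) with $L_j$ replaced by any $s_k$, $k\ge k_0$.

For small $h=\|\xi-\xi'\|>0$, choose $k$ with $s_k^3\le h<s_{k-1}^3$. Then $s_k>h^{q/3}$, so
$$\|x(\xi)-x(\xi')\|\ge\tfrac12\|\xi-\xi'\|^{2q(1+\alpha)/3}.$$
Together with (16), this gives
$$\dim S\ge\dim x(E)\ge\frac{3d}{2q(1+\alpha)}\Big(1-\frac{8\alpha q}{q-1}\Big).$$
For $q$ close to one and $\alpha$ sufficiently small, this proves (i).

For (ii), let $\Gamma$ be an open ball containing $[0,1]^d$, and let $A$ and $f$ be those of the product just constructed. The bifunction $(1+\|\gamma\|^2)f_{\xi(\gamma)}$ is a polynomial of degree at most two in $\gamma$. Let $\Delta$ be the simplex of Example 2. On $A\times\Delta$, define
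$$F_i\big(\gamma,(x,z),(y,z')\big)=(1+\|\gamma\|^2)f_{\xi(\gamma)}(x,y)+\langle z-e_i,z'-z\rangle.$$
This problem satisfies (A1)–(A3). The union of its solution sets contains $x(E)\times\Delta$, whose dimension is at least $\dim x(E)+m-1$.

The final assertion follows from Theorem 3(i), Example 2, and part (i) with $d=m-2$. □

**Remark 1.** For $m=d=1$, Theorem 4(ii) gives a strongly monotone scalar problem, quadratic in one parameter, whose unique solution traces a curve of dimension arbitrarily close to $3/2$. For affine dependence, (5) shows that the solution is locally Lipschitz in the parameter. It is also Lipschitz, by (4), if $\gamma$ enters only through a term $\langle T(\gamma,x),y-x\rangle$ with $T$ uniformly Lipschitz in $\gamma$.

**Remark 2.** Consider the quasi-equilibrium problem of Duy *et al.* (2022), with (A1), (A2) and compact convex sets $K(x,\gamma)$. Let $S'$ be a nonempty set of solutions with $S'\subset K(x,\gamma)$ for every $x\in S'$. Its points solve (1) on the fixed set $\bigcap_{x\in S'}K(x,\gamma)$, so $\dim S'\le m-1$. Some restriction on $K$ is necessary, since $K(x,\gamma)=\{x\}$ makes every point a solution.

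**Remark 3.** Theorem 3(ii) extends the dimension bound that follows from Lee *et al.* (1998) to merely continuous bifunctions. Theorems 3(iii) and 4(i) separate the two classes of problems. For $m\ge5$, some strongly monotone vector equilibrium problems have solution sets of larger dimension than that of any strongly monotone mixed vector variational inequality with $m$ criteria and continuous data.

## 3. Conclusions

For continuous, cone-convex and strongly monotone bifunctions on a fixed compact convex set, the regularized gap function bounds the distance to the whole solution set. The optimal bound for the dimension of that set, over all ordering cones and all $n$, is $\max\{m-1,3(m-2)/2\}$. Thus the bound $m-1$ holds for every cone exactly when $m\le4$. For bounded data that are uniformly $C^{1,1}$ in a parameter, the optimal local Hölder exponent is $2/3$.

Our lower bounds use a number of variables that grows as the extremal dimension is approached. We have not determined the sharp bound for a fixed $n$, or whether the supremum is attained when $m\ge5$. Hölder continuity for general moving constraints $K(x,\gamma)$ is also not settled here.
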